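# A Short Proof of Completeness for Norm-Bounded Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of the main theorem of Wang, Dvijotham and Manchester on norm-bounded low-rank adaptation (NB-LoRA): their Cayley-based parameterization is smooth, and its image is exactly the set of matrices obeying prescribed singular-value bounds. The original proof factors a target matrix and then corrects the factors by recursively chosen signs, so that the Cayley transformation can be inverted. We choose one factor to be a strict contraction, and no correction is needed. The argument is self-contained apart from basic linear algebra and the singular value decomposition. It also yields an explicit preimage of spectral norm at most $2+\sqrt2$ in every dimension.

## 1 Introduction

Low-rank adaptation (Hu et al., 2022) fine-tunes a pretrained weight matrix by adding an update $W\in\mathbb R^{m\times n}$ of rank at most $r$. NB-LoRA (Wang et al., 2025) also controls the singular values of the update by writing

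$$W=2B^\top SA,\qquad AA^\top+BB^\top=I.$$

The diagonal matrix $S$ lists the desired bounds, and a Cayley transformation generates $(A,B)$ from free variables. Theorem 4.2 of that paper says that this produces all matrices obeying the bounds, and no others. The difficulty is that the Cayley transformation misses some pairs $(A,B)$.

We observe that it misses no pair with $\|A\|<1$, and that these pairs already produce every admissible $W$. The resulting proof has three features.

- Completeness needs no sign selection, induction or determinant argument.
- The Cayley transformation is inverted by one formula, checked by adding two identities.
- The singular-value bounds follow from $4ab\le(a+b)^2$, without quoting a matrix inequality.

## 2 Related Work

The closest work is the proof of Wang et al. (2025, Appendices A and B), which is the only earlier proof of the general theorem that we know. It extends a result on spectral-norm bounds by Wang and Manchester (2023, Proposition 3.3). We keep these authors' idea of building $A$ and $B$ by rescaling the singular vectors of $W$. For the upper bounds, Wang et al. quote the matrix arithmetic-geometric mean inequality of Bhatia and Kittaneh (1990). We prove the needed instance directly, using the dimension count familiar from the Courant–Fischer theorem.

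The image and inverse of the rectangular Cayley transformation are known; see Macías-Virgós et al. (2018, Theorem A) and Wang et al. (2025, Lemma A.2). Our Lemma A.1 is a convenient form of these facts, proved in full. Avoiding the eigenvalue $-1$ by a diagonal sign matrix is also classical. Gallier (2006) traces it to an exercise of Bellman and presents two proofs, one due to Kahan, and Biborski (2026) gives a proof by Gaussian elimination. These offer other ways to carry out the sign step of Wang et al., whereas we remove that step. Our choice of factors is related in spirit to Gallier's Proposition 1.2, which avoids the eigenvalue $-1$ by halving the angles of a rotation.

## 3 Motivating Analysis of Rank One

Take $r=1$, $S=1$ and $W=\sigma uv^\top$, with unit vectors $u,v$ and $0\le\sigma\le1$. The factors $A=av^\top$ and $B=bu^\top$ work when

$$a^2+b^2=1,\qquad 2ab=\sigma.$$

Here the Cayley transformation reaches every unit vector except the one with first entry $-1$. We therefore need $av_1\ne-1$.

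Wang et al. take the solution with $a\ge b\ge0$. It allows $a=1$, so a sign change may be required. But the equations are symmetric in $a$ and $b$, while the obstruction involves only $a$. The solution with $0\le a\le b$ has $|av_1|\le1/\sqrt2$ and is never obstructed. The same choice works in every rank.

## 4 NB-LoRA

### 4.1 Preliminaries and Problem Formulation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are extended by zeros. A matrix $Q$ is *semi-orthogonal* if $Q^\top Q=I$.

Throughout, $1\le r\le\min(m,n)$. This is the low-rank setting of Wang et al., whose proof uses the same range. Let $S=\operatorname{diag}(s_1,\dots,s_r)$ with all $s_i\ge0$. The entries may vanish, repeat and appear in any order. The set to be parameterized is

$$\mathbb W_S=\{W\in\mathbb R^{m\times n}:\ \sigma_j(W)\le\sigma_j(S)\text{ for all }j\}.$$

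### 4.2 NB-LoRA Parameterization

For $X\in\mathbb R^{r\times r}$ and $Y\in\mathbb R^{q\times r}$, define

$$\operatorname{Cayley}\begin{bmatrix}X\\Y\end{bmatrix}=\begin{bmatrix}I-Z\\-2Y\end{bmatrix}(I+Z)^{-1},\qquad Z=X-X^\top+Y^\top Y.\tag{1}$$

For free variables $\tilde A\in\mathbb R^{r\times n}$ and $\tilde B\in\mathbb R^{r\times m}$, the NB-LoRA map is

$$\mathcal W_S(\tilde A,\tilde B)=2B^\top SA,\qquad\begin{bmatrix}A^\top\\B^\top\end{bmatrix}=\operatorname{Cayley}\begin{bmatrix}\tilde A^\top\\\tilde B^\top\end{bmatrix},\tag{2}$$

where $A$ and $B$ have the sizes of $\tilde A$ and $\tilde B$.

**Theorem 4.1** (Wang et al., 2025). *The map $\mathcal W_S$ is defined and infinitely differentiable on all of $\mathbb R^{r\times n}\times\mathbb R^{r\times m}$, and its image equals $\mathbb W_S$.*

The whole proof is in Appendices A and B.

**Remark 4.2.** The preimage constructed there is $-Q(I+G)^{-1}$, with $Q$ semi-orthogonal and $\|G\|\le1/\sqrt2$. Its norm is at most $(1-1/\sqrt2)^{-1}=2+\sqrt2$. Hence the ball $\|[\tilde A\ \ \tilde B]\|\le2+\sqrt2$ already maps onto $\mathbb W_S$, for all $m,n,r$ and $S$ as above.

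**Original proof vs present proof.** Both proofs rescale a singular value decomposition (SVD). The remaining steps compare as follows, where $G$ is the top $r\times r$ block of $A^\top$.

| Step | Wang et al. (2025) | This note |
|---|---|---|
| Making $I+G$ invertible | Choose signs by a Sherman–Morrison recursion and apply them to the factors (their Lemmas A.1 and A.3) | Automatic, since $\Vert G\Vert<1$ |
| Inverting (1) | Define $Z,Y,X$ and verify their consistency (their Lemma A.2) | Substitute $-Q(I+G)^{-1}$ |
| Zero entries of $S$ | Separate case | No separate case |
| Singular-value bounds | Quoted matrix inequality | Proved from $4ab\le(a+b)^2$ |
| Semi-orthogonality of (1) | Quoted | Proved |

## 5 Conclusion

NB-LoRA is complete because every admissible update has a factorization with $\|A\|\le1/\sqrt2$, and the Cayley transformation reaches all such factors. This removes two of the three lemmas in the original proof and shows that bounded parameters suffice.

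## A Key Technical Lemma

**Lemma A.1.**

*(a) The map (1) is everywhere defined and smooth, and its values are semi-orthogonal.*

*(b) If $Q=\begin{bmatrix}G\\H\end{bmatrix}$ is semi-orthogonal, with $G\in\mathbb R^{r\times r}$ and $\|G\|<1$, then $Q=\operatorname{Cayley}\bigl(-Q(I+G)^{-1}\bigr)$.*

*Proof.* (a) Since $v^\top(I+Z)v=|v|^2+|Yv|^2$, the matrix $I+Z$ is always invertible, so (1) is smooth. Since $Z+Z^\top=2Y^\top Y$, we have

$$(I-Z)^\top(I-Z)+4Y^\top Y=(I+Z)^\top(I+Z),$$

which says that (1) is semi-orthogonal.

(b) The matrix $M=I+G$ is invertible because $\|G\|<1$. For $X=-GM^{-1}$ and $Y=-HM^{-1}$,

$$M^\top ZM=G^\top-G+H^\top H,\qquad M^\top M=I+G+G^\top+G^\top G.$$

Adding these and using $G^\top G+H^\top H=I$ gives $M^\top(I+Z)M=2M^\top$, so $(I+Z)^{-1}=M/2$. The two blocks of (1) are therefore $2(I+Z)^{-1}-I=G$ and $-YM=H$. ∎

## B Proof of Theorem 4.1

Smoothness follows from Lemma A.1(a). Call $(A,B)\in\mathbb R^{r\times n}\times\mathbb R^{r\times m}$ *normalized* if $AA^\top+BB^\top=I$, that is, if $Q=[A\ \ B]^\top$ is semi-orthogonal. We prove two claims.

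- **I.** Every normalized pair satisfies $2B^\top SA\in\mathbb W_S$.
- **II.** Every $W\in\mathbb W_S$ equals $2B^\top SA$ for a normalized pair with $\|A\|\le1/\sqrt2$.

These imply the theorem. By Lemma A.1(a) and I, the image of $\mathcal W_S$ lies in $\mathbb W_S$. For the pair in II, the top $r\times r$ block $G$ of $Q$ is a submatrix of $A^\top$, because $r\le n$. Thus $\|G\|\le1/\sqrt2$, and Lemma A.1(b) supplies a preimage of $W$.

Both claims are unchanged when the diagonal of $S$ and the rows of $A$ and $B$ are permuted together. So assume $s_1\ge\dots\ge s_r$, which gives $\sigma_j(S)=s_j$ for $j\le r$.

**Part I.** Let $W=2B^\top SA$. Its rank is at most $r$, so we need only consider $j\le r$. The span of the first $j$ right singular vectors of $W$ has dimension $j$. It therefore contains a unit vector $x$ with $(Ax)_i=0$ for all $i<j$. Choose a unit vector $y$ with $y^\top Wx=|Wx|$. Then

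$$\sigma_j(W)\le|Wx|=2\sum_{i=j}^r s_i(Ax)_i(By)_i\le\frac{s_j}{2}\,|Ax+By|^2\le\frac{s_j}{2}\bigl(|x|^2+|y|^2\bigr)=s_j.$$

The second inequality uses $4ab\le(a+b)^2$ and $0\le s_i\le s_j$ for $i\ge j$. The third uses $\|[A\ \ B]\|=1$.

**Part II.** Let $W\in\mathbb W_S$. Its rank is at most $r$, so it has an SVD $W=U\Sigma V^\top$, where $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ are semi-orthogonal and $\Sigma=\operatorname{diag}(\sigma_1(W),\dots,\sigma_r(W))$. Since $0\le\sigma_j(W)\le s_j$, there are angles $\theta_j\in[0,\pi/4]$ with $s_j\sin2\theta_j=\sigma_j(W)$. Set

$$A=\operatorname{diag}(\sin\theta_j)\,V^\top,\qquad B=\operatorname{diag}(\cos\theta_j)\,U^\top.$$

Then $AA^\top+BB^\top=I$, $\ \|A\|\le\sin(\pi/4)=1/\sqrt2$, and

$$2B^\top SA=U\operatorname{diag}(s_j\sin2\theta_j)\,V^\top=W.\qquad∎$$
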